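# On packing and covering programs of Chvátal rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope has Chvátal rank at most one if one round of Gomory–Chvátal cuts yields its integer hull. This holds, in particular, when its $\{0,1/2\}$-closure is integral. We give a Las Vegas algorithm for 0/1 packing and covering programs with this property. For $n$ variables and integer matrix entries at most $\Delta$, its expected running time is $(n\Delta)^{O(\log n)}$ times a polynomial in the input size. Unless learning parity with noise, in dimension $k$ with noise rate $1/(4\sqrt k)$, has a quasi-polynomial-time distinguisher, this result extends neither to set partitioning with an integral $\{0,1/2\}$-closure nor to packing programs of rank two.

*Keywords:* Integer programming; Gomory–Chvátal cuts; $\{0,1/2\}$-cuts; Chvátal rank; Computational complexity

## 1. Introduction

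Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a polytope with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, and let $P_I$ be the convex hull of its integer points. Every $\lambda\ge 0$ for which $\lambda^{\mathsf T}A$ is integral gives a Gomory–Chvátal cut

$$(\lambda^{\mathsf T}A)x\le\lfloor\lambda^{\mathsf T}b\rfloor. \tag{1}$$

Adding all these cuts to $P$ gives the closure $P'$ [8]. Adding only those with $\lambda\in\{0,1/2\}^m$ gives the $\{0,1/2\}$-closure $P_{1/2}$ [6]. Thus $P_I\subseteq P'\subseteq P_{1/2}\subseteq P$. The Chvátal rank of $P$ is the number of times the operation $P\mapsto P'$ must be applied to reach $P_I$.

Letchford, Pokutta and Schulz [18] proved that membership in $P_{1/2}$ is strongly coNP-complete, even for set packing. Yet the best-known set-packing problems with $P_{1/2}=P_I$ can be solved in polynomial time. They include matching [13] and the stable set problem in perfect and $t$-perfect graphs [17]. Each of these algorithms uses the structure of its own problem, and one may ask whether the identity $P'=P_I$ alone is enough.

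The question goes back to Chvátal [8, Section 7], who asked whether 0/1 programs of bounded rank can be solved in polynomial time. Del Pia [11] recently showed that general 0/1 programs of rank one are as hard as lattice problems. We study the question for packing and covering programs.

> Given $A\in\{0,1,\dots,\Delta\}^{m\times n}$, $b\in\mathbb Z^m$ and $w\in\mathbb Z^n$, let $P$ be either $\{x\in[0,1]^n:Ax\le b\}$ or $\{x\in[0,1]^n:Ax\ge b\}$. Under the promise that $P'=P_I$, maximize $w^{\mathsf T}x$ over $P\cap\mathbb Z^n$.

Our main result is a randomized algorithm for this problem that is always correct and runs in expected time $(n\Delta)^{O(\log n)}L^{O(1)}$, where $L$ is the input size. This is quasi-polynomial when $\Delta$ is polynomially bounded, as it is for set packing and set covering. Under the same promise, the algorithm decides membership in $P'$. It also finds a maximum weight stable set, in expected quasi-polynomial time, in every graph whose clique relaxation has rank at most one. This class contains all perfect graphs, $h$-perfect graphs and line graphs.

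The proof has two parts. In Section 2 we show that, when $P'=P_I$, linear programming lets us exchange one face in a maximal chain of faces of $P_I$. For packing and covering programs, one such chain is known in advance. In Section 3 we show that these exchanges suffice for optimization. The algorithm there pivots among faces of half the dimension, so that every pivot is a problem of half the dimension.

In Section 4 we show that, under a cryptographic assumption, set partitioning and rank two are both out of reach.

### 1.1. Related work

Boyd and Pulleyblank [3] observed that integer feasibility under a promise of bounded rank has short certificates for both answers. Cornuéjols, Lee and Li [9] solved several special cases of rank one and analyzed a Lenstra-type algorithm for the general case. The promise itself is NP-hard to verify, both for $P'$ [9] and for $P_{1/2}$ [5].

For packing and covering, the closest earlier results are approximate. Bienstock and Zuckerberg [2] showed that the bound given by any fixed closure of a set-covering problem can be matched, to any fixed precision, in polynomial time. Results of this kind for packing are in [19,4,14]. We know of no published exact algorithm with subexponential running time for set packing or set covering of rank one.

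Several of our tools are classical. The exchange step is related to gift wrapping [7] and sequential lifting [22]. The subdivision in Section 3 is Robinson's normal manifold [23], and we traverse it by complementary pivoting, as in [12]. The use of a random shift to bound the number of wide cones that are visited follows analyses of the shadow simplex method, such as [10]. The outer loop combines the perceptron argument [21] with Tardos's idea of fixing a constraint that has a large multiplier [25]. Section 4 is in the spirit of [11], but concerns $\{0,1/2\}$-cuts. It uses Alekhnovich's hidden sparse parity checks [1] and an argument from linear programming decoding [15].

## 2. A reduction to flips

A *flag* of a polytope or cone is a maximal chain of its faces. A face is always specified by its affine hull only; we are not given its vertices or its facets. We assume throughout that $n\ge2$.

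**Theorem 2.1.** *Let $P=\{x:Ax\le b\}\subseteq[-\Delta,\Delta]^n$, where $A$ and $b$ are integral and the entries of $A$ are at most $\Delta$ in absolute value. Suppose that $P'=P_I\neq\emptyset$ and that one flag of $P_I$ is given. Then a Las Vegas algorithm optimizes a linear function over $P_I$, and decides membership in $P_I$, in expected time $(n\Delta)^{O(\log n)}L^{O(1)}$.*

We will work with pointed rational polyhedral cones. The dual of such a cone $K$ is always taken inside its linear span:

$$K^*=\{y\in\operatorname{lin}K:\langle y,x\rangle\ge0\text{ for all }x\in K\}.$$

Let $R$ be a positive integer. We call $K$ *$R$-bounded* if it is generated by integer vectors of Euclidean length at most $R$, and each facet is defined by a valid inequality $\langle u,x\rangle\ge0$ with $u$ integral and $\|u\|\le R$.

If $F\subset H$ are faces with $\dim H=\dim F+2$, then exactly two faces lie strictly between them. A *flip* takes $F$, $H$ and one of these two faces, and returns the other. We call the following problem Cone Search.

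> A cone $K\subseteq\mathbb R^D$ is given by one flag, an oracle for flips, and a vector $h$ that is positive on $K\setminus\{0\}$. Given $c\in\mathbb Q^D$, either confirm that $\langle c,x\rangle\ge0$ on $K$, or find a flag of $K$ whose one-dimensional face contains a vector $v$ with $\langle c,v\rangle<0$.

The vector $h$ only serves to tell which half of a line belongs to $K$. Theorem 3.1 below solves Cone Search for an $R$-bounded cone, and for its dual, with an expected number $(DR)^{O(\log D)}$ of flips.

**Proof of Theorem 2.1.** We may assume that $P_I$ is not a point. Let $K\subseteq\mathbb R^{n+1}$ be the cone generated by the vectors $(x,1)$ with $x\in P_I$. Let $h$ be the last unit vector, and put $R=2n^2\Delta^2$.

By linear programming duality, it suffices in (1) to use vectors $\lambda$ with at most $n$ nonzero entries. After subtracting integer parts, we may also assume that $\lambda\in[0,1)^m$. Hence $P'$ is described by finitely many inequalities $c^{\mathsf T}x\le\beta$ with integral data, $\|c\|_\infty\le n\Delta$, and $c^{\mathsf T}x<\beta+1$ on $P$. Those that define facets of $P'=P_I$ have $|\beta|\le n^2\Delta^2$. So every facet of $K$ is defined by an integer vector $u=(-c,\beta)$ with

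$$\|u\|\le R\qquad\text{and}\qquad\langle u,(x,1)\rangle>-1\ \text{ for all }x\in P. \tag{2}$$

In particular, $K$ is $R$-bounded.

We now show how to flip. Let $F\subset H$ be faces with $\dim H=\dim F+2$. Let $\Lambda$ be the orthogonal projection of $\mathbb Z^{n+1}\cap F^\perp$ onto $\operatorname{lin}H$. This is a lattice in the plane $\operatorname{lin}H\cap F^\perp$, and a reduced basis of it can be computed in polynomial time [24].

Every $f\in\Lambda$ has an integral inner product with every integer vector of $\operatorname{lin}H$. Since $H$ is generated by integer vectors of length at most $R$, every nonzero $f\in\Lambda$ has length at least $1/R$. Thus $\Lambda$ contains at most $(2R^2+1)^2$ vectors of length at most $R$, and we list them. For each listed $f$, put

$$Z_f=\{x\in[-\Delta,\Delta]^n:(x,1)\in\operatorname{lin}H,\ \langle f,(x,1)\rangle\le-1\}.$$

We *accept* $f$ if $Z_f\cap P=\emptyset$, which is checked by linear programming.

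An accepted vector is nonnegative on $H$. Indeed, its value at each vector $(x,1)\in H$ with $x$ integral is an integer greater than $-1$.

Conversely, let $G_1,G_2$ be the two faces between $F$ and $H$. Each $G_i$ is a facet of $H$, so $G_i=H\cap u_i^\perp$ for some integer vector $u_i$ satisfying (2). The projection $f_i$ of $u_i$ onto $\operatorname{lin}H$ is on our list, and it is accepted.

The vectors of $\operatorname{lin}H\cap F^\perp$ that are nonnegative on $H$ form a cone whose extreme rays are spanned by $f_1$ and $f_2$. The accepted vectors therefore generate exactly this cone. We compute its extreme rays and obtain $\operatorname{lin}G_i=\operatorname{lin}H\cap f_i^\perp$. So a flip takes time polynomial in $n$, $\Delta$ and $L$.

Cone Search for $K$ with $c=(-w,t)$ finds a vertex $x$ of $P_I$ with $w^{\mathsf T}x>t$, if there is one. Bisection on $t$ solves the optimization problem. A point $\hat x$ belongs to $P_I$ if and only if $(\hat x,1)$ lies in $\operatorname{lin}K$ and is nonnegative on $K^*$. The result now follows from Theorem 3.1. $\square$

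**Corollary 2.2.** *Let $A\in\{0,\dots,\Delta\}^{m\times n}$ and $b\in\mathbb Z^m$, and let $P$ be $\{x\in[0,1]^n:Ax\le b\}$ or $\{x\in[0,1]^n:Ax\ge b\}$. If $P'=P_I$, and in particular if $P_{1/2}=P_I$, then optimization and membership for $P_I$ have Las Vegas algorithms with expected running time $(n\Delta)^{O(\log n)}L^{O(1)}$.*

**Proof.** The substitution $x\mapsto\mathbf 1-x$ turns covering into packing and preserves the rank. In the packing case, $P_I$ is empty unless $0\in P$. Number the variables so that the unit vectors in $P$ are $e_1,\dots,e_d$. All other variables vanish on $P_I$. For $0\le j\le d$, the face $\{x\in P_I:x_i=0\text{ for }i>j\}$ has affine hull $\operatorname{lin}\{e_1,\dots,e_j\}$. These faces and the empty face form a flag. $\square$

The *clique relaxation* of a graph is defined by $x\ge0$ and by $\sum_{i\in C}x_i\le1$ for every clique $C$. It may have exponentially many constraints, but they need not be listed.

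**Corollary 2.3.** *Let $G$ be a weighted graph on $n$ vertices whose clique relaxation has Chvátal rank at most one. Given only $G$ and its weights, a Las Vegas algorithm finds a maximum weight stable set in expected time $n^{O(\log n)}L^{O(1)}$.*

**Proof.** Let $P$ be the clique relaxation, and use the flag from Corollary 2.2. The flip needs a test that accepts $f$ when $Z_f\cap P=\emptyset$ and rejects $f$ when $Z_f$ contains an integer point of $P$. Its answer in other cases is irrelevant.

Accept if $Z_f$ is empty. Otherwise use the theta body, which satisfies $P_I\subseteq\mathrm{TH}(G)\subseteq P$. Both $Z_f$ and $P$ are defined by inequalities of polynomial encoding length. If they are disjoint, their $\ell_\infty$-distance is therefore at least a known number $\gamma=2^{-n^{O(1)}}$. So the distance between $Z_f$ and $\mathrm{TH}(G)$ is at least $\gamma$ when we must accept, and is zero when we must reject. The ellipsoid method approximates this distance within $\gamma/3$ in polynomial time [17, Chapters 4 and 9]. $\square$

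## 3. An algorithm for Cone Search

**Theorem 3.1.** *Let $K_0\subseteq\mathbb R^D$ be $R$-bounded, with $D\ge2$. Cone Search for $K_0$, and for $K_0^*$, has a Las Vegas algorithm with an expected number $(DR)^{O(\log D)}$ of flips. Its expected running time is $(DR)^{O(\log D)}$ times a polynomial in the encoding lengths of $c$ and $h$.*

In this section, "polynomial" means at most $(DR)^{O(1)}$, with an exponent that does not depend on the depth of the recursion. We fix the constants

$$\theta=R^{-2},\qquad T=(30D/\theta)^2,\qquad\eta=1/T,\qquad\delta=\eta/(5D),\qquad\varepsilon=\delta\theta.$$

### 3.1. Faces and duals

For a face $F$ of a cone $K$, put $N(F)=K^*\cap F^\perp$. This defines an inclusion-reversing bijection between the faces of $K$ and those of $K^*$. The span of $N(F)$ is $\operatorname{lin}K\cap F^\perp$, so flags of $K$ and flags of $K^*$ determine each other.

Call a cone *derived* if it is obtained from $K_0$ by repeatedly taking faces and duals. By induction, every derived cone comes with two faces $F\subseteq G$ of $K_0$ such that the spans of its faces form one of the two families

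$$\{\operatorname{lin}H\cap F^\perp:F\subseteq H\subseteq G\},\qquad\{\operatorname{lin}G\cap H^\perp:F\subseteq H\subseteq G\}.$$

Here $H$ ranges over faces of $K_0$. A flip in a derived cone therefore costs one flip in $K_0$. We store each of these subspaces by its orthogonal projection matrix, which has polynomial encoding length. A derived cone has at most $(2R+1)^{D^2}$ faces, because each face of $K_0$ is spanned by at most $D$ integer vectors of length at most $R$.

On each extreme ray of a derived cone, take the primitive integer vector and divide it by a power of two so that its length lies in $[1,2)$. We call these vectors the *generators* of the cone. They too have polynomial encoding length.

**Lemma 3.2.** *Let $K$ be a derived cone of dimension $d$, with a flag $\{0\}=F_0\subset\dots\subset F_d=K$.*

(i) *For generators $v$ of $K$ and $u$ of $K^*$, either $\langle u,v\rangle=0$ or $\langle u,v\rangle\ge\theta\|u\|\|v\|$.*

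(ii) *With $O(d^2)$ flips one finds generators $v_j\in F_j\setminus F_{j-1}$ and $u_j\in N(F_{j-1})\setminus N(F_j)$, for $j=1,\dots,d$.*

(iii) *Put $p_j=v_1+\dots+v_j$ and $r_j=u_{j+1}+\dots+u_d$. Every point of $\operatorname{lin}F_j$ at distance less than $\theta$ from $p_j$ lies in $\operatorname{relint}F_j$. The same holds for $N(F_j)$ and $r_j$.*

**Proof.** (i) This holds for $K_0$ by integrality, and it is symmetric in $K$ and $K^*$. If $F$ is a face of $K$, then each extreme ray of $F^*$ is the projection onto $\operatorname{lin}F$ of an extreme ray of $K^*$. This projection preserves inner products with $F$ and does not increase lengths. So (i) passes to faces.

(ii) Put $G_j=F_j$. For $i=j-1,\dots,1$, let $G_i$ be the face other than $F_i$ between $F_{i-1}$ and $G_{i+1}$. If $G_{i+1}\not\subseteq F_{j-1}$, then $G_{i+1}\cap F_{j-1}=F_i$, and hence $G_i\not\subseteq F_{j-1}$. So $G_1$ is a ray of $F_j$ outside $F_{j-1}$. We orient it using $h$ and obtain $v_j$. The same procedure in $K^*$ gives the $u_j$, with the interior point $p_d$ of $K$ in place of $h$.

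(iii) The vectors $v_1,\dots,v_j$ span $\operatorname{lin}F_j$. By (i), each generator $u$ of $K^*$ either vanishes on $F_j$ or satisfies $\langle u,p_j\rangle\ge\theta\|u\|$. This proves the first assertion, and the second is symmetric. $\square$

Write $a=p_d$ and $a^*=r_0$. Both have length at most $2d$, and (iii) gives

$$\langle a,r\rangle\ge\theta\|r\|\quad(r\in K^*),\qquad\langle a^*,p\rangle\ge\theta\|p\|\quad(p\in K). \tag{3}$$

In recursive calls, $a^*$ serves as the vector $h$ for faces of $K$, and $a$ does so for $K^*$ and its faces.

### 3.2. Pivoting in the middle dimension

If $\langle x,y\rangle\le0$, then it is impossible that $x$ is interior to $K$ and $y$ is interior to $K^*$. The main step finds an approximate witness to this fact.

**Proposition 3.3.** *Let $K$ be a derived cone of dimension $d\ge3$, given with a flag. Let $x,y\in\operatorname{lin}K$ have polynomial encoding length, with $\|x\|,\|y\|\le3$ and $\langle x,y\rangle\le0$. One can find either*

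(a) *a generator $v$ of $K$ with $\langle y-\delta a^*,v\rangle<0$, and a flag of $K$ through its ray, or*

(b) *a generator $u$ of $K^*$ with $\langle x-\delta a,u\rangle<0$, and a flag of $K^*$ through its ray.*

*In expectation, this takes polynomially many operations, flips, and calls to Cone Search. Each call concerns a derived cone of dimension at most $d/2$ and has input of polynomial encoding length.*

**Proof.** Put $E=\operatorname{lin}K$ and $k=\lfloor d/2\rfloor$. By Moreau's theorem [20], every point of $E$ has a unique *decomposition* $p-r$ with $p\in K$, $r\in K^*$ and $\langle p,r\rangle=0$.

*Walls.* For faces $H\subset H'$ of dimensions $k$ and $k+1$, define the *wall*

$$W(H,H')=\{p-r:p\in H,\ r\in N(H')\}.$$

It has dimension $d-1$. It is the orthogonal product of $H$ and $-N(H')$, each of which has dimension between $1$ and $d/2$. Its facets are therefore of two kinds.

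- The first kind is $H_0-N(H')$, where $H_0$ is a facet of $H$. Flipping $H$ between $H_0$ and $H'$ gives a second wall with this facet.
- The second kind is $H-N(H'')$, where $H'$ is a facet of $H''$. Flipping $H'$ between $H$ and $H''$ gives a second wall with this facet.

In both cases we call the second wall the *neighbor* across the facet. This relation is symmetric.

*A disc.* Put $g_j=p_j-r_j$ and $w_j=p_j-r_{j+1}$. Consider the closed polygon with the $2d+3$ vertices

$$-a^*=g_0,\ w_0,\ g_1,\ w_1,\ \dots,\ w_{d-1},\ g_d=a,\ x,\ -y.$$

Form a disc by gluing $2d+3$ triangles around a common vertex. Map it into $E$ by a map $\varphi$ that is affine on each triangle, sends the common vertex to $0$, and sends the boundary to this polygon. We call the part of the boundary that runs through $g_0,w_0,\dots,g_d$ the *initial arc*.

We shift this map at random. Put $\sigma=\varepsilon/(5D)$, and let $Q$ be a sufficiently large power of two of polynomial encoding length. Choose $\tilde z$ uniformly from $\{0,\sigma/Q,\dots,(Q-1)\sigma/Q\}^D$. Let $z$ be its projection onto $E$, and put $\Phi=\varphi+z$. Then

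$$\|z\|\le\varepsilon/5\le\theta^2/5.$$

Let $\omega$ be a vertex, edge or triangle of the disc, and extend $\Phi$ affinely to $\operatorname{aff}\omega$. Let $S$ be the span of a face of a wall. Call $z$ *generic* if, for all such $\omega$ and $S$, the preimage of $S$ in $\operatorname{aff}\omega$ is either empty or has the same codimension as $S$ has in $E$.

This condition holds automatically when $S$ and the directions of $\varphi(\omega)$ together span $E$. Otherwise it fails only if $\tilde z$ lies in a certain proper affine subspace, which has probability at most $1/Q$. There are $O(D(2R+1)^{2D^2})$ pairs $(\omega,S)$. So we can choose $Q$ to make $z$ generic with probability at least $3/4$.

*A graph.* Suppose that $z$ is generic. A *node* is a pair consisting of a triangle $\tau$ and a wall $W$ for which $I=\tau\cap\Phi^{-1}(W)$ is nonempty. The set $I$ lies on a line, where it is defined by the sides of $\tau$ and the facets of $W$.

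Genericity implies that vertices of the disc avoid the walls, edges avoid their facets, and triangles avoid their smaller faces. Hence at most one defining inequality is tight at any point of $I$. It also implies that no defining inequality is tight along the whole line. So $I$ is a segment with two distinct ends, and these are exactly its points with a tight inequality.

If an end lies on an interior edge of the disc, join the node to $(\tau',W)$, where $\tau'$ is the other triangle on that edge. If an end is mapped into a facet of $W$, join the node to $(\tau,W')$, where $W'$ is the neighbor across that facet. In both cases the same point is an end of the new segment. The remaining ends lie on the boundary of the disc, and we call them *terminals*. Thus every terminal is the start of a path that finishes at a different terminal.

*Claim 1. The initial arc contains exactly one terminal, and its wall is $W(F_k,F_{k+1})$.*

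Fix $j\in\{0,\dots,d-1\}$, and write $v=v_{j+1}$ and $u=u_{j+1}$. Then $g_j=w_j-u$ and $g_{j+1}=w_j+v$. Let $e$ be the unit vector in $\operatorname{lin}F_{j+1}\cap F_j^\perp$ with $\langle e,v\rangle>0$. We have $\langle u,e\rangle\langle e,v\rangle=\langle u,v\rangle>0$. Lemma 3.2(i) therefore gives $\langle e,v\rangle\ge\theta\|v\|$ and $\langle e,u\rangle\ge\theta\|u\|$.

Define $\psi(t)=tv/\langle e,v\rangle$ for $t\ge0$, and $\psi(t)=tu/\langle e,u\rangle$ for $t\le0$. This function is $(1/\theta)$-Lipschitz, and $\langle e,\psi(t)\rangle=t$. The polygon from $g_j$ to $g_{j+1}$ consists of the points $w_j+\psi(t)$, where $t$ runs through an interval containing $[-\theta,\theta]$. With $t'=t+\langle e,z\rangle$, we can write

$$w_j+\psi(t)+z=(w_j+q)+\psi(t'),\qquad q\perp e,\qquad\|q\|\le2\|z\|/\theta<\theta.$$

By Lemma 3.2(iii), $w_j+q=p-r$ with $p\in\operatorname{relint}F_j$ and $r\in\operatorname{relint}N(F_{j+1})$.

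If $t'>0$, adding $\psi(t')$ moves $p$ into $\operatorname{relint}F_{j+1}$. If $t'<0$, it moves $r$ into $\operatorname{relint}N(F_j)$. Now a point whose decomposition has its parts in $\operatorname{relint}G$ and $\operatorname{relint}N(G')$ lies in $W(H,H')$ if and only if $G\subseteq H\subset H'\subseteq G'$. So our point lies in a wall exactly when $t'=0$ and $j=k$, and that wall is $W(F_k,F_{k+1})$. This proves the claim.

*Claim 2. If $W(H,H')$ is the wall of any other terminal, then $H$ contains a generator as in (a), or $N(H')$ contains a generator as in (b).*

Write the image of the terminal as $p-r$, with $p\in H$ and $r\in N(H')$. It lies on no facet of the wall, so $p\neq0$ and $r\ne0$. If the claim fails, then (3) gives

$$\langle y,p\rangle,\ \langle a^*,p\rangle\ge\varepsilon\|p\|,\qquad\langle x,r\rangle,\ \langle a,r\rangle\ge\varepsilon\|r\|.$$

There are three sides of the polygon to consider.

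Case 1. $p-r=q+z$ with $q\in[a,x]$. Taking the inner product with $r$ gives $-\|r\|^2\ge(\varepsilon-\|z\|)\|r\|>0$, a contradiction.

Case 2. $p-r=-q+z$ with $q\in[y,a^*]$. This is symmetric to Case 1.

Case 3. $p-r=tx-t'y+z$ with $t,t'\ge0$ and $t+t'=1$. By symmetry, assume that $t\ge1/2$. Put $f=p-tx$ and $f'=r-t'y$. Then $f-f'=z$, and so

$$-\tfrac14\|z\|^2\le\langle f,f'\rangle=-t'\langle y,p\rangle-t\langle x,r\rangle+tt'\langle x,y\rangle\le-\tfrac12\varepsilon\|r\|.$$

This gives $\|r\|\le\varepsilon/50$. Since $\langle f,f'\rangle\le0$, we also have $\|f'\|\le\|z\|$, and hence $\|t'y\|\le\varepsilon/5+\varepsilon/50$. Taking the inner product of $p-r$ with $r$ now gives

$$-\|r\|^2\ge\left(\tfrac12-\tfrac15-\tfrac1{50}-\tfrac15\right)\varepsilon\|r\|>0,$$

a contradiction. This proves the claim.

*Claim 3. With probability at least $3/4$, the image of $\Phi$ meets only polynomially many walls.*

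For each face $F$ of $K$, define the *cell* $C(F)=F-N(F)+E^\perp\subseteq\mathbb R^D$. The cells are convex cones. Their interiors are disjoint, because decompositions are unique.

Apply Lemma 3.2(iii) to a flag through $F$. It shows that $C(F)$ contains a ball of radius $\theta$ whose center has length at most $2D$. Put $\rho=\theta\sigma/(6D^2)$. By scaling, $C(F)$ contains a ball of radius $\rho$ that lies within distance $\sigma/(2D)$ of the origin.

Let $X$ be a ball of radius $\rho/(2D)$ with center $x_0$, and put $B=x_0+[-\sigma/D,\ \sigma+\sigma/D]^D$. Suppose that a cell $C$ meets $X+\tilde z$. Adding the ball just found to a common point shows that $C\cap B$ contains a ball of radius $\rho$. Moreover, for $Q\ge2D^2\sigma/\rho$, the cube $x_0+\tilde z+[0,\sigma/Q)^D$ lies within distance $\rho/D$ of $C\cap B$.

The $(\rho/D)$-neighborhood of a convex set that contains a ball of radius $\rho$ lies in a copy of that set enlarged by the factor $1+1/D$. The cubes belonging to different values of $\tilde z$ are disjoint. Hence

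$$\Pr[C\text{ meets }X+\tilde z]\le(1+1/D)^D\,\frac{\operatorname{vol}(C\cap B)}{\sigma^D}.$$

Summing over the cells, we see that $X+\tilde z$ meets at most $(1+1/D)^D(1+2/D)^D<21$ cells in expectation.

The image of $\varphi$ consists of $2d+3$ triangles of diameter at most $4D$. It is covered by polynomially many balls $X$. So the image of $\Phi$ meets polynomially many cells in expectation. Since $W(H,H')\subseteq C(H)\cap C(H')$, the number of walls that it meets is at most the square of the number of cells. Markov's inequality proves the claim.

*The algorithm.* We follow the path that starts at the terminal of Claim 1. At a node $(\tau,W(H,H'))$, we hold one end of its segment and a flag of $K$ through $H$ and $H'$. Initially this is the given flag.

To find the other end, move along the line in the direction in which the tight inequality becomes slack. For a facet of the wall, the current flag and Lemma 3.2(ii) determine this direction. Up to the boundary of $\tau$, the image of the line has the form $p(t)-r(t)$ for $0\le t\le1$, where $p(t)\in\operatorname{lin}H$ and $r(t)\in\operatorname{lin}N(H')$ are affine in $t$.

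Cone Search for $H^*$ with $c=p(t)$ either confirms that $p(t)\in H$, or returns a violated facet of $H$ and a flag through it. The values of $t$ at which $p(t)$ crosses a facet hyperplane have polynomial encoding length. After polynomially many bisection steps, only one such value remains in the search interval. The last facet returned is then the one through which $p(t)$ leaves $H$. We treat $r(t)$ and $N(H')$ in the same way.

If neither point leaves its cone, we have reached an edge of $\tau$. Otherwise we take the earlier exit and perform one flip to reach the neighboring wall. The flag returned by the recursive call replaces the corresponding half of the current flag, and the other half is kept. Each end is determined by a triangle and a face of a wall, so encoding lengths do not accumulate along the path.

On reaching a terminal, we call Cone Search for $H$ with $c=y-\delta a^*$, and for $N(H')$ with $c=x-\delta a$. By Claim 2, one of these calls returns a generator. Its flag is completed by the other half of the current flag.

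We abandon the attempt and choose a new shift if a step is not uniquely defined, if the path is longer than Claim 3 allows, or if neither final call returns a generator. Each attempt succeeds with probability at least $1/2$. For every shift, the flags that we maintain are genuine flags, so any output is correct. $\square$

### 3.3. Proof of Theorem 3.1

We solve Cone Search for every derived cone $K$. If $d=\dim K\le2$, then Lemma 3.2(ii) lists all generators. So let $d\ge3$.

Project $c$ onto $\operatorname{lin}K$. If the result is zero, we are done. Otherwise scale it so that $1\le\|c\|\le2$. By rounding and projecting again, find $\tilde c\in\operatorname{lin}K$ with $\|\tilde c-c\|\le\delta\theta$. Its encoding length is polynomial, whatever that of $c$ may be. Put $y=\tilde c+2\delta a^*$. Then $\|y-c\|\le\eta$ and $1/2\le\|y\|\le3$.

Starting from $s_0=0$, do the following for $t=0,\dots,T-1$. Let $q_t$ be $s_t$ minus its nearest point on the ray $\mathbb R_+y$. Then $\langle q_t,y\rangle\le0$ and $\|q_t\|\le2T$. Apply Proposition 3.3 to $x=q_t/(2T)$ and $y$, always starting from the same flag.

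In outcome (a), we have $\langle\tilde c,v\rangle<-\delta\langle a^*,v\rangle\le-\delta\theta\|v\|$. Thus $\langle c,v\rangle<0$, and we are done.

In outcome (b), put $s_{t+1}=s_t+u$. Since $\langle x,u\rangle<\delta\langle a,u\rangle\le\eta$, we get

$$\|q_{t+1}\|^2\le\|q_t+u\|^2\le\|q_t\|^2+4T\eta+4=\|q_t\|^2+8.$$

Suppose that outcome (b) occurs $T$ times. The average $\bar u=s_T/T$ can then be written as

$$\bar u=\alpha y+q,\qquad0\le\alpha\le4,\qquad\|q\|\le3\sqrt\eta.$$

By Carathéodory's theorem, express $\bar u$ as a convex combination of at most $d+1$ of the generators found. Let $u$ be one whose coefficient is at least $1/(d+1)$. If $v$ is a generator of $K$ with $\langle c,v\rangle<0$, then

$$\frac{\langle u,v\rangle}{d+1}\le\langle\bar u,v\rangle\le8\eta+6\sqrt\eta\le14\sqrt\eta<\frac{\theta}{d+1}.$$

By Lemma 3.2(i), this forces $\langle u,v\rangle=0$. So every generator on which $c$ is negative lies in the facet $K\cap u^\perp$. Outcome (b) has supplied a flag through this facet, and we replace $K$ by the facet.

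There are at most $d$ replacements. A flag found in the last cone extends to a flag of the original cone through the chain of facets that we have used.

All recursive calls have inputs of polynomial encoding length, independently of $c$. Let $f(d)$ be the worst-case expected cost on such inputs in dimension at most $d$, counting a flip as one step. We have shown that

$$f(d)\le(DR)^{O(1)}\bigl(1+f(\lfloor d/2\rfloor)\bigr).$$

Hence $f(D)=(DR)^{O(\log D)}$. The original vectors $c$ and $h$ are used only at the top level. $\square$

## 4. A reduction from Learning Parity with Noise

Let $k$ be a power of $4$, and put $\mu=1/(4\sqrt k)$. A *noise vector* is a random element of $\mathbb F_2^{3k}$ whose entries are independently equal to $1$ with probability $\mu$. We use the following version of Learning Parity with Noise.

> Given a uniformly random $G\in\mathbb F_2^{k\times3k}$ and a vector $y\in\mathbb F_2^{3k}$, decide whether $y$ is uniformly random, or is a uniformly random combination of the rows of $G$ plus a noise vector.

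The *advantage* of a distinguisher is the difference between its acceptance probabilities in the two cases. Noise rates of this order underlie Alekhnovich's cryptosystem [1]. No quasi-polynomial-time distinguisher with inverse polynomial advantage is known.

Recall that Exact 3-Cover asks for an integer solution of $Az=\mathbf 1$, $z\ge0$, where $A$ is a 0/1-matrix with three ones in each column.

**Theorem 4.1.** *Let $t$ be nondecreasing and time-constructible. Suppose that one of the following problems has a bounded-error algorithm with running time $t(L)$.*

(a) *Exact 3-Cover, under the promise that the $\{0,1/2\}$-closure of $Az=\mathbf 1$, $z\ge0$ equals the integer hull.*

(b) *Maximizing $\mathbf 1^{\mathsf T}z$ over the integer points of $\{z\in[0,1]^n:Az\le b\}$, where $A$ is a 0/1-matrix, under the promise that this polytope has Chvátal rank at most two.*

*Then Learning Parity with Noise has a distinguisher with advantage $\Omega(1/k)$ and running time $k^{O(1)}t(k^{O(1)})$.*

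**Proof.** *The instances.* Given $B\in\mathbb F_2^{2k\times3k}$, $s\in\mathbb F_2^{2k}$, an integer $0\le w\le\sqrt k$ and an index $i_0$, we encode the conditions

$$Bx\equiv s\pmod2,\qquad\mathbf 1^{\mathsf T}x=w,\qquad x_{i_0}=0. \tag{4}$$

All variables take values in $[0,1]$. A *gate* with inputs $\alpha,\beta$ has five new variables and the equations

$$\alpha'+\gamma=\alpha,\qquad\beta'+\gamma=\beta,\qquad\alpha'+\beta'=\xi,\qquad\xi+\gamma=\omega.$$

Integer combinations of these give $\alpha+\beta=\xi+2\gamma=\omega+\gamma$. For binary inputs the solution is unique and binary, and $\gamma$, $\omega$ and $\xi$ are the minimum, maximum and parity of the inputs.

For each row of $B$, compute its parity by a chain of gates, starting with a gate whose inputs are fixed to $0$. Fix the last output to the corresponding entry of $s$. Also pass $x$ through a sorting network of gates, and fix the outputs to $w$ ones followed by zeros. Finally, fix $x_{i_0}=0$.

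Each congruence in (4) is a sum of these equations modulo $2$, and the equations imply $\mathbf 1^{\mathsf T}x=w$. A binary vector $x$ extends to a solution if and only if it satisfies (4). The extension is then unique and binary.

We convert this system to Exact 3-Cover with the usual ring construction [16]. For a variable with cyclically ordered occurrences $o$, introduce elements $a_o$, $b_o$, $(o,0)$ and $(o,1)$. Introduce the triples $\{a_o,b_o,(o,0)\}$ of type 1 and $\{b_o,a_{o+1},(o,1)\}$ of type 0. For an equation $\alpha+\beta=\gamma$ with occurrences $o,o',o''$, add the triples

$$\{(o,i),(o',j),(o'',i+j)\},\qquad(i,j)\in\{(0,0),(1,0),(0,1)\}.$$

To fix a variable to $i$, delete its triples of type $1-i$. Deleted triples are regarded as having value zero.

In the system $Az=\mathbf 1$, the triples of type 1 in a ring have a common value $\alpha$, and those of type 0 have value $1-\alpha$. The three triples of an equation have values $1-\gamma$, $\alpha$ and $\beta$, and the remaining constraints say that $\alpha+\beta=\gamma$. So the solutions of the two systems correspond, and integrality is preserved. All these deductions use integer combinations, and so they also hold modulo $2$.

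*The cuts.* Let $e$ be a noise vector with support $J$. Let $S$ be a $k\times3k$ matrix whose rows are further independent noise vectors. With probability $1-o(1)$, the following hold:

- $|J|\le\sqrt k$;
- for each $i\in J$, at least $2\mu k/3$ rows of $S$ meet $J$ exactly in $i$;
- for each $l\notin J$, at most $\mu k/3$ rows of $S$ contain $l$ and meet $J$.

Indeed, $|J|$ has mean $3\sqrt k/4$. When $|J|\le\sqrt k$, a row has the property in the second item with probability at least $3\mu/4$, and that in the third with probability at most $\mu/4$. Chernoff's bound and a union bound give the assertion.

Assume these three properties. Suppose also that the row space of $B$ contains the rows of $S$, that $s=Be$, and that $w=|J|$. Consider a point of the $\{0,1/2\}$-closure, and put $y_l=|x_l-e_l|$. Both $y_l$ and $1-y_l$ are values of triples.

Let $U$ be the support of a row of $S$, and let $i\in U$. Modulo $2$, some sum of the equations $Az=\mathbf 1$ reads

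$$(1-y_i)+\sum_{l\in U\setminus\{i\}}y_l\equiv1.$$

Give multiplier $1/2$ to these equations and to the nonnegativity constraints of the triples on the left. The resulting cut says that the left-hand side is at least $1$. That is, $y_i\le\sum_{l\in U\setminus\{i\}}y_l$.

Summing over the rows that meet $J$ in exactly one element $i$, we obtain

$$\sum_{i\in J}y_i\le\frac12\sum_{l\notin J}y_l.$$

On the other hand, $\mathbf 1^{\mathsf T}x=|J|$ says that these two sums are equal. Hence $y=0$ and $x=e$. The closure is therefore a single integer point if $e_{i_0}=0$, and is empty otherwise. In both cases the promise in (a) holds.

*The distinguisher.* Given $(B,s)$, try every $w\le\sqrt k$. For each $w$, run the algorithm for (a) on all indices $i_0$, with a time limit and with its error reduced by repetition. Read a candidate for $e$ from the answers. Accept if some candidate has at most $\sqrt k$ ones and satisfies $Be=s$.

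For $0\le j\le k$, define a distribution $\mathcal D_j$ on pairs $(B,s)$ as follows. The first $k$ rows of $B$ form a uniform matrix $G$, and the next $j$ rows are uniform. Each remaining row is a random combination of the rows of $G$ plus a fresh noise vector. Put $s=Be$ for a further noise vector $e$. In $\mathcal D_{k+1}$, both $B$ and $s$ are uniform.

By the analysis above, our test accepts $\mathcal D_0$ with probability $1-o(1)$. It accepts $\mathcal D_{k+1}$ with probability at most $(3k+1)^{\sqrt k}2^{-2k}=o(1)$.

Given a challenge $(G,y)$, choose $j\in\{0,\dots,k\}$ uniformly. If $j<k$, use $y$ as row $k+j+1$ of $B$, and generate the rest as in $\mathcal D_j$. If $j=k$, let the rows of $B$ be a random basis of the kernel of $G$, and put $s=By$. (We reject if $G$ does not have full rank.) Up to an error of $2^{-\Omega(k)}$, the two cases of the challenge produce $\mathcal D_j$ and $\mathcal D_{j+1}$. Running the test therefore gives advantage $(1-o(1))/(k+1)$.

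*Rank two.* It remains to reduce the instances above to (b). Suppose that such an instance has $3q$ elements and $n$ triples, and let $P$ be its set-partitioning polytope. We know that $P'$ is empty or is a single binary point $z^*$. Define

$$\widehat P=\{z\in[0,1]^n:\mathbf 1^{\mathsf T}z\le q,\ \ (\mathbf 1-A_i)^{\mathsf T}z\le q-1\text{ for every row }A_i\text{ of }A\}.$$

This packing polytope contains every point of the cube with $\mathbf 1^{\mathsf T}z\le q-1$. On its face $\mathbf 1^{\mathsf T}z=q$ we have $Az\ge\mathbf 1$, and summing the rows shows that $Az=\mathbf 1$. So this face is $P$, and the integer optimum is $q$ exactly when there is an exact cover.

The closure of a face of a rational polytope is the intersection of that face with the closure [24, Section 23.1]. Thus $\widehat P'\cap P=P'$. If $P'$ is empty, then $\mathbf 1^{\mathsf T}z\le q-1$ is valid for $\widehat P''$, and so $\widehat P''=\widehat P_I$.

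Otherwise, consider the functions $\mathbf 1^{\mathsf T}z+|z_j-z_j^*|$. On the cube they are affine with integer coefficients, and on $\widehat P'$ they are less than $q+1$. They are therefore at most $q$ on $\widehat P''$.

Let $z\in\widehat P''$ and put $\lambda=q-\mathbf 1^{\mathsf T}z$, so that $|z_j-z^*_j|\le\lambda$ for all $j$. If $\lambda=0$ or $\lambda\ge1$, then clearly $z\in\widehat P_I$. In the remaining case, $z$ lies between $z^*$ and $z^*+(z-z^*)/\lambda$. The latter is a point of the cube with coordinate sum $q-1$, so it belongs to $\widehat P_I$. Again $\widehat P''=\widehat P_I$. $\square$

## 5. Concluding remarks

For polytopes of rank one with polynomially bounded coefficients and coordinates, Theorem 2.1 shows that optimization takes only quasi-polynomial expected time once a single flag of the integer hull is known. Packing and covering programs have an obvious flag. In the set-partitioning instances of Section 4, the integer hull has at most one point, so finding a flag is the whole problem.

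Our algorithm is not polynomial, and it is randomized. We do not know whether either restriction can be removed, or whether the dependence on $\Delta$ can be replaced by a dependence on $\log\Delta$. Also, the packing programs in Theorem 4.1(b) have large right-hand sides. The complexity of set packing and set covering of fixed rank greater than one is not settled by our results.
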